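# Deconvolution beyond the band limit for long range dependent linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a finite variance linear process observed with i.i.d. errors whose characteristic function may vanish outside an arbitrarily short interval. Assume that the characteristic function of the innovations vanishes on no interval. We show that, for given coefficients, all such innovation laws are identified under every known error law if and only if the coefficients are not absolutely summable. In the invertible non-Gaussian case, neither the coefficients nor the error law has to be known. For coefficients of fractional ARIMA type, decaying like $k^{-\gamma}$, and ordinary smooth innovations with three moments, we find the minimax rate for the innovation density. If the error law is unknown, with a characteristic function that is Lipschitz at the origin, the rate is governed by the cut-off frequency $(\ln n/\ln\ln n)^{1-\gamma}$. In this case we also find the rate for the marginal density, up to a constant in the exponent. For known supersmooth errors of order $\beta>1$, the classical cut-off is exceeded exactly when $\beta\ge 1/(1-\gamma)$. For a random walk with the same innovations and Gaussian errors, the classical logarithmic rate is squared, up to a power of $\ln\ln n$.

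## 1. Introduction

Density deconvolution for dependent sequences has been studied mostly with one question in mind: do the results known for independent data survive? Under weak dependence they do, see [4, 12]. Kulik [11] considered long range dependent linear processes and found that, for supersmooth errors, the kernel estimator keeps its i.i.d. bandwidth and its logarithmic rate. In these papers dependence is a nuisance, and the estimator ignores the order of the observations. Here we ask what becomes possible when the order is used.

We observe $Y_j=X_j+\epsilon_j$, $j=1,\ldots,n$, where

$$X_j=\sum_{k=0}^{\infty}c_kZ_{j-k},\qquad c_0=1,\qquad \sum_{k=0}^\infty c_k^2<\infty. \tag{1}$$

The innovations $Z_j$ are i.i.d., centered and square integrable. The errors $\epsilon_j$ are i.i.d., independent of the innovations, and have characteristic function $\phi_\epsilon$. We speak of short range dependence (SRD) if $\sum|c_k|<\infty$ and of long range dependence (LRD) otherwise. We want to recover the innovation law and the marginal density $f$ of $X_0$.

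The classical estimator divides the empirical characteristic function by $\phi_\epsilon$. If $|\phi_\epsilon(t)|$ decays like $\exp(-|t|^\beta)$, this can be done up to frequencies of order $(\ln n)^{1/\beta}$, and for independent data this is optimal [3, 6]. Isolated zeros of $\phi_\epsilon$ can be handled [5, 9].

The situation is different for *band-limited* errors, those for which $\phi_\epsilon$ has compact support. An example is the density $(1-\cos x)/(\pi x^2)$, the diffraction pattern of a slit. Two characteristic functions can agree on an interval [7, Section XV.2], so the law of $Y_0$ then does not determine that of $X_0$. The usual remedy is analytic continuation. It applies to compactly supported signals [13]. It also applies, even when the error law is unknown, to light-tailed signals with dependent components, as shown by Gassiat, Le Corff and Lehéricy [8]; see also [2]. It is not available for Student or Pareto tails.

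We show that long range dependence can take the place of light tails. The reason is that $\sum t_jX_j$ contains $Z_0$ with the weight $\sum c_jt_j$. Under the restriction $\max|t_j|<\tau$, this weight can be made arbitrarily large precisely in the LRD case. For innovations whose characteristic function vanishes on no interval, this leads to a characterization: identification under every error law holds if and only if $\sum|c_k|=\infty$ (Theorem 2.1). For invertible non-Gaussian processes, the coefficients and the error law may both be unknown (Theorem 2.2).

We then determine how far beyond the band one can see with $n$ observations. Here the coefficients are of fractional ARIMA type, $c_k\asymp k^{-\gamma}$ with $\gamma\in(1/2,1)$. The innovations are ordinary smooth with three moments, and $\phi_\epsilon$ is Lipschitz at the origin.

When nothing else is known about the errors, the optimal cut-off frequency is $(\ln n/\ln\ln n)^{1-\gamma}$ (Theorem 2.5). For known supersmooth errors there is a transition at $\beta=1/(1-\gamma)$ (Theorem 2.7). Below it, the classical cut-off is optimal. At and above it, an LRD sample allows strictly faster estimation than an independent sample with the same marginal law (Proposition 2.8). Thus the insensitivity to long memory found in [11] for the kernel estimator does not extend to the estimation problem itself. For Gaussian errors the transition occurs at the boundary of stationarity (Theorem 2.9).

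Two of our tools have well-known origins. Identifying independent components from the joint characteristic function of linear forms goes back at least to Kotlarski [10]. The use of second derivatives of its logarithm, which we need near the origin, is as in Bonhomme and Robin [1]. Both papers assume that the characteristic functions do not vanish. The use of linear structure to improve density estimation appears, for weakly dependent noise-free data, in Schick and Wefelmeyer [15]. The ingredients specific to this paper are the propagation in Lemma 3.1, the ratio formula in Lemma 3.3, and the matching lower bound.

## 2. Results

A *model* is a triple $\theta=(c,F_Z,F_\epsilon)$ with $c$ as in (1), $F_Z$ centered with finite variance, and $F_\epsilon$ arbitrary. Two models are *equivalent* if they give the same law to the sequence $\{Y_j\}$. Objects attached to a second model carry a tilde. We write $\phi$ and $\phi_X$ for the characteristic functions of $Z_0$ and $X_0$.

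Define $a_k$ by $\sum a_kz^k=1/\sum c_kz^k$, and put $a_k=c_k=0$ for $k<0$. The model is *invertible* if $\sum|a_k|<\infty$.

All proofs start from the following factorization. For a finitely supported real sequence $t=(t_j)_{j\in\mathbb Z}$,

$$\Phi(t):=\mathrm E\exp\Big(i\sum_jt_jY_j\Big)=N(t)\,\Pi(\mathsf Ct), \tag{2}$$

where

$$N(t)=\prod_j\phi_\epsilon(t_j),\qquad \Pi(u)=\prod_k\phi(u_k),\qquad (\mathsf Ct)_k=\sum_jc_{j-k}t_j.$$

### *2.1. Identifiability*

We call $F_Z$ *gap-free* if $\phi$ does not vanish identically on any interval. All infinitely divisible laws are gap-free, including the Student, Pareto and lognormal laws.

**Theorem 2.1.** *Fix the coefficients $c$.*

(a) *Let $F_Z$ be gap-free and $\{t:\phi_\epsilon(t)\ne0\}=(-\tau,\tau)$. Then $(c,F_Z,F_\epsilon)$ and $(c,\tilde F_Z,F_\epsilon)$ are equivalent if and only if*
$$\phi(x)=\tilde\phi(x)\quad\text{for all }|x|<\tau\sum_k|c_k|.$$

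(b) *Let $\sum|c_k|=\infty$, let $F_Z$ be gap-free, and let $(c,F_Z,F_\epsilon)$ and $(c,\tilde F_Z,\tilde F_\epsilon)$ be equivalent. Assume that either $F_\epsilon=\tilde F_\epsilon$, or $\sum_kc_kc_{k+h}\neq0$ for some $h\ge1$. Then $F_Z=\tilde F_Z$.*

(c) *Let $\sum|c_k|<\infty$ and let $F_\epsilon$ be band-limited. There are two innovation laws, with positive characteristic functions and all moments finite, that give equivalent models but different laws of $X_0$.*

**Theorem 2.2.** *Let $\theta$ and $\tilde\theta$ be equivalent invertible models. Assume that $\sum|c_k|=\infty$ and that $F_Z$ is gap-free, nondegenerate and not normal. Then $c=\tilde c$ and $F_Z=\tilde F_Z$.*

No moment or smoothness condition on the errors is needed in these theorems.

**Corollary 2.3.** *Let $c$ with $\sum|c_k|=\infty$, an arbitrary $F_\epsilon$ and $M<\infty$ be given. There is an estimator that converges weakly to $F_Z$, almost surely, whenever $F_Z$ is gap-free and $\mathrm EZ_0^2\le M$.*

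**Remark 2.4.** The gap-free condition cannot be dropped. Let $\phi_\epsilon$ vanish outside $(-\tau,\tau)$ and suppose that $\tau\sum_{k\ge0}|c_k-c_{k-1}|<T<\infty$. If $N(t)\ne0$, the sequence $\mathsf Ct$ is zero for large $k$ and has increments smaller than $T$ in absolute value. It cannot leave $[-2T,2T]$ without visiting $\{T\le|x|\le2T\}$. Hence two characteristic functions that agree on the first set and vanish on the second give equivalent models. The densities $K_T$ and $K_T+\Delta_T$ defined in Section 3 form such a pair.

### *2.2. Unknown errors*

Fix $\gamma\in(1/2,1)$ and $\alpha>0$, and put $d=1-\gamma$. We use the following conditions.

(A) $|c_k-c_{k-1}|\le Mk^{-1-\gamma}$ and $|a_k|\le Mk^{-1-d}$ for $k\ge1$, and $c_k\ge k^{-\gamma}/M$ for $k\ge M$.

(B) $\mathrm E|Z_0|^3\le M$ and $M^{-1}(1+|t|)^{-M}\le|\phi(t)|\le M(1+|t|)^{-1-\alpha}$ for all $t$.

(C) $|1-\phi_\epsilon(t)|\le M|t|$ for all $t$.

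The constant $M$ is fixed and larger than some $M_0(\gamma,\alpha)$. For suitable $M$, condition (A) holds for every causal invertible fractional ARIMA$(p,d,q)$ process. Condition (B) is an ordinary smoothness assumption, and it gives $Z_0$ a density $f_Z$. Condition (C) allows every error law with a finite mean, the Cauchy law, and the slit density above.

For a class $\Theta$ of models and $g\in\{f,f_Z\}$, the minimax risk based on $Y_1,\ldots,Y_n$ is

$$R_n(g)=\inf_{\hat g}\sup_{\theta\in\Theta}\mathrm E_\theta\|\hat g-g\|_\infty^2 .$$

**Theorem 2.5.** *Let $\Theta$ consist of all models satisfying* (A), (B), (C), *and let $T_n=(\ln n/\ln\ln n)^{1-\gamma}$. Then, as $n\to\infty$,*

$$R_n(f_Z)\asymp T_n^{-2\alpha} \tag{3}$$

*and*

$$-\ln R_n(f)\asymp T_n^{1/\gamma}. \tag{4}$$

**Remark 2.6.** In [8] the Laplace transform of the signal is assumed to grow at most like $\exp(C|\lambda|^\rho)$, $\rho<2$, and the cut-off is $(\ln n/\ln\ln n)^{1/\rho}$. Our cut-off has the same form, with the memory parameter $1-\gamma$ in place of $1/\rho$, although the signal need have only three moments. Our estimator is of minimum distance type and uses $\gamma,\alpha,M$. We do not address adaptation or computation.

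### *2.3. Supersmooth errors*

Now the error law is known. We say that it has *order* $\beta\in(1,\infty)$ if (C) holds, $\phi_\epsilon$ has no zeros, and $-\ln|\phi_\epsilon(t)|\asymp|t|^\beta$ as $|t|\to\infty$. Every such order occurs: take for $\phi_\epsilon$ the normalized convolution of $\exp(-|t|^\beta)$ with itself. Band-limited laws satisfying (C) have order $\beta=\infty$, with $1/\beta=0$. Put

$$T_n=\begin{cases}(\ln n)^{1/\beta},&\beta d<1,\\ (\ln n)^{d}(\ln\ln n)^{1-d},&\beta d=1,\\ (\ln n)^{d}(\ln\ln n)^{1/\beta-d},&\beta d>1.\end{cases} \tag{5}$$

**Theorem 2.7.** *Fix an error law of order $\beta\in(1,\infty]$. Let $\Theta$ consist of the models with this error law that satisfy* (A) *and* (B). *Then* (3) *holds with $T_n$ given by* (5). *If $\beta>1/\gamma$, so does* (4). *The lower bounds on the risks remain valid for each fixed and known $c$ satisfying* (A), *and for the mean square error at the origin.*

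The next result gives the benchmark for independent data.

**Proposition 2.8.** *In the setting of Theorem 2.7, replace the observations by $n$ independent copies of $Y_0$. Then, for some $C$ and all large $n$,*

$$R_n(f_Z)\ge C^{-1}(\ln n)^{-2\alpha/\beta},\qquad R_n(f)\ge\exp\big(-C(\ln n)^{1/(\beta\gamma)}\big).$$

*In particular, the risks do not tend to zero if $\beta=\infty$.*

Consequently, if $\beta d\ge1$, the ratio of the LRD risk to the i.i.d. risk tends to zero for both densities. In the stationary case this requires $\beta>2$. Gaussian errors show the same effect once the process is integrated.

**Theorem 2.9.** *Let $d\in[1/2,1]$ be known, $\sum c_kz^k=(1-z)^{-d}$, and $X_j=\sum_{k=0}^{j-1}c_kZ_{j-k}$. Fix an error law of order $\beta\in(1,\infty]$. Then the minimax risk over all centered innovation laws satisfying* (B), *with $M$ large enough, obeys* (3) *with $T_n$ given by* (5).

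**Remark 2.10.** For Gaussian errors, Theorems 2.7 and 2.9 give

$$R_n(f_Z)\asymp\begin{cases}(\ln n)^{-\alpha},&0<d<1/2,\\ (\ln n\,\ln\ln n)^{-\alpha},&d=1/2,\\ (\ln n)^{-2d\alpha}(\ln\ln n)^{(2d-1)\alpha},&1/2<d\le1.\end{cases}$$

The first line is the classical rate of [3, 6]. The case $d=1$ is the random walk observed with noise.

## 3. Proofs

Below, $C$ denotes a large and $\kappa$ a small positive constant. Both may change from line to line. In Sections 3.2 and 3.3 they depend only on $d,\alpha,M$ and, when it is known, on the error law. We write $e_j$ for the unit sequences.

Fix an even Schwartz probability density $K$ whose characteristic function $\phi_K$ is positive on $(-1,1)$ and zero elsewhere. One may take for $\phi_K$ the normalized self-convolution of a smooth even bump on $(-1/2,1/2)$. Put

$$K_T(x)=TK(Tx),\qquad \Delta_T(x)=K_T(x)\cos(3Tx).$$

The Fourier transform of $\Delta_T$ is nonnegative, is supported in $\{2T\le|t|\le4T\}$, and is positive at $3T$. In particular $K_T+\Delta_T$ is an even probability density.

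### *3.1. Identifiability*

The first lemma carries information from the origin to high frequencies.

**Lemma 3.1.** *Let $F_Z$ be gap-free and let $\phi=\tilde\phi$ near the origin. Assume that $\Pi(\mathsf Ct)=\tilde\Pi(\mathsf Ct)$ for all finitely supported $t$ with $\|t\|_\infty<\tau$. Then $\phi(x)=\tilde\phi(x)$ for $|x|<\tau\sum|c_k|$.*

*Proof.* Choose $r>0$ with $\phi=\tilde\phi\ne0$ on $[-r,r]$, and fix $x$ in the stated range. Taking $t_j$ proportional to $\operatorname{sign}c_j$ on a long finite interval, we find $t$ with $\|t\|_\infty<\tau$ such that $u=\mathsf Ct$ has $u_0=x$. Since $u\in\ell^2$, the set $S=\{0\}\cup\{k:|u_k|\ge r/2\}$ is finite.

The matrix $(c_{j-k})_{j,k\in S}$ is triangular with unit diagonal. By small changes of $(t_j)_{j\in S}$ we can therefore move the coordinates $u_k$, $k\in S$, independently of each other, while keeping $\|t\|_\infty<\tau$ and $|u_k|<r$ for $k\notin S$.

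The set $\{\phi\ne0\}$ is dense. Move each $u_k$, $k\in S\setminus\{0\}$, into this set and keep it fixed there. Let $u_0=y$ run through an open interval $J_x$ containing $x$. The products over $k\notin S$ are equal and nonzero in the two models, so they cancel:

$$\phi(y)\prod_{k\in S\setminus\{0\}}\phi(u_k)=\tilde\phi(y)\prod_{k\in S\setminus\{0\}}\tilde\phi(u_k),\qquad y\in J_x.$$

Thus $\phi=\lambda_x\tilde\phi$ on $J_x$ for a constant $\lambda_x$. If two of these intervals overlap, they share a point where $\phi\ne0$, so their constants agree. By connectedness, $\lambda_x=\lambda_0=1$. □

Next we compare two arbitrary models near the origin. Let $\psi=\ln\phi$ on a closed interval around zero on which $|\phi-1|\le1/2$. Then $\psi\in C^2$ and $\psi(0)=\psi'(0)=0$. For finitely supported $t$ put

$$\Psi(t)=\sum_k\psi((\mathsf Ct)_k),\qquad \eta(s)=\Psi(se_0)-\tilde\Psi(se_0),\qquad Q(t)=\Psi(t)-\tilde\Psi(t)-\sum_j\eta(t_j).$$

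Choose $s_0>0$ so that these functions are defined, and $|\Phi|,|\tilde\Phi|\ge1/2$, when $\|t\|_1\le2s_0$. By (2),

$$e^{Q(t)}=\frac{\Phi(t)}{\tilde\Phi(t)}\prod_j\frac{\tilde\Phi(t_je_j)}{\Phi(t_je_j)}. \tag{6}$$

Hence $Q=0$ for equivalent models. Put $p(s)=\psi''(s)-\psi''(0)$ and $q(s)=\eta''(s)-\eta''(0)$. Since $c,\tilde c\in\ell^2$, we may differentiate term by term. For $|s|\le s_0$,

$$\begin{aligned}Q_{ij}(s):=\partial_i\partial_jQ(se_0)={}&\sum_kc_{i-k}c_{j-k}\psi''(sc_{-k})-\sum_k\tilde c_{i-k}\tilde c_{j-k}\tilde\psi''(s\tilde c_{-k})\\&-\eta''(0)1_{\{i=j\}}-q(s)1_{\{i=j=0\}}.\end{aligned} \tag{7}$$

*Proof of Theorem 2.1.* If $\phi_\epsilon$ vanishes outside $(-\tau,\tau)$ and $N(t)\ne0$, then $|(\mathsf Ct)_k|<\tau\sum|c_j|$ for all $k$. By (2), this proves the "if" part of (a).

For (c), take $T=\tau\sum|c_k|$. Let $f_Z$ be the average of $K_T$ and the standard normal density, and let $\tilde f_Z=f_Z+\Delta_T/2$. The models are equivalent by the same argument. Since $\tilde\phi\ge\phi>0$, with strict inequality at $3T$, we have $\tilde\phi_X(3T)>\phi_X(3T)$.

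It remains to prove (b) and the "only if" part of (a). The latter is trivial when $c=e_0$, so fix $j\ge1$ with $c_j\ne0$. Put $D=\psi-\tilde\psi$ and

$$y_k=c_{j-k}\big(D''(sc_{-k})-D''(0)\big).$$

Then $y\in\ell^2$. The relation $Q_{ij}(s)=Q_{ij}(0)$, valid for all $i$, says that $c*y=0$. A nonzero function in the Hardy space $H^2$ is nonzero almost everywhere on the circle [14, Chapter 17]. Applying this to $\sum c_kz^k$ gives $y=0$. In particular $y_0=0$, that is, $D''(s)=D''(0)$.

If $F_\epsilon=\tilde F_\epsilon$, then $\eta=0$ and $0=\eta''(0)=D''(0)\sum c_k^2$. Under the other assumption of (b), we use $0=Q_{h0}(0)=D''(0)\sum c_kc_{k+h}$. In both cases $D''(0)=0$, so $\phi=\tilde\phi$ near the origin.

Part (a) now follows from (2) and Lemma 3.1. In (b) we obtain $\phi_X=\tilde\phi_X$ near the origin, hence $\phi_\epsilon=\tilde\phi_\epsilon\ne0$ on some interval $(-\tau,\tau)$. Lemma 3.1 applies again, and its range is the whole line. □

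**Lemma 3.2.** *Let both models be invertible, and let $|Q_{ij}(s)|\le\delta$ for all $i,j$ and $|s|\le s_0$. Put $g=\tilde a*c$. For $l,h\ge1$ and $|s|\le s_0$, each of*

$$q(s)a_l\tilde a_h,\qquad p(s)g_h-q(s)\tilde a_h,\qquad \psi''(0)g_h-\eta''(0)\sum_ia_i\tilde a_{i+h} \tag{8}$$

*is at most $2\delta\|a\|_1\|\tilde a\|_1$ in absolute value.*

*Proof.* Multiply (7) by $a_{l-i}\tilde a_{h-j}$ and sum over $i,j$. The series converge absolutely. With $\tilde g=a*\tilde c$, the result is

$$\psi''(sc_{-l})g_{h-l}-\tilde\psi''(s\tilde c_{-h})\tilde g_{l-h}-\eta''(0)\sum_ia_i\tilde a_{i+h-l}-q(s)a_l\tilde a_h,$$

and it is bounded by $\delta\|a\|_1\|\tilde a\|_1$. Subtracting its value at $s=0$ gives the first expression in (8) when $l,h\ge1$, and the second when $l=0$, $h\ge1$. The third is the value at $s=0$, $l=0$. □

*Proof of Theorem 2.2.* Apply Lemma 3.2 with $\delta=0$. Some $a_l$, $l\ge1$, is nonzero. Therefore $q(s)\tilde a_h=0$, and then $p(s)g_h=0$, for all $h\ge1$.

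If $p$ vanished on $[-s_0,s_0]$, then $F_Z$ would have the moments of a normal or degenerate law and would equal that law. Hence $g=e_0$, which means $\tilde c=c$.

If the $X_j$ were uncorrelated, then $0=\operatorname{Cov}(Z_l,X_0)=a_l\operatorname{Var}X_0$ for all $l\ge1$, which is false. So Theorem 2.1(b) applies. □

*Proof of Corollary 2.3.* The centered laws with variance at most $M$ form a weakly compact set. On this set $\Phi(t)$ is continuous for each $t$, because $|1-\phi(x)|\le Mx^2/2$.

Enumerate the finitely supported rational sequences as $t^{(l)}$, and let $\hat\Phi(t^{(l)})$ be the corresponding sample averages (zero if the sample is too short). Minimize $\sum_l2^{-l}|\hat\Phi(t^{(l)})-\Phi(t^{(l)})|$ up to $1/n$ over a countable dense subset. By the ergodic theorem, almost surely every limit point gives a model equivalent to the true one. Theorem 2.1(b) shows that this limit point is $F_Z$. □

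### *3.2. Upper bounds*

For $T\ge3$ define

$$\Omega(T)=\begin{cases}T^\beta,&\beta d<1,\\ T^\beta(\ln T)^{1-\beta},&\beta d=1,\\ T^{1/d}(\ln T)^{1-1/(\beta d)},&\beta d>1.\end{cases} \tag{9}$$

This function is regularly varying with index at least one, and $\Omega(T_n)\asymp\ln n$. In the setting of Theorem 2.5 we put $\beta=\infty$ in (5) and (9). The upper bounds for $\beta=\infty$ will use only (C).

Under (A), (B), (C), the number $s_0$ can be chosen uniformly, and we take $s_0\le1/(2M)$. Condition (A) gives $|c_k|\le C(k+1)^{-\gamma}$. It also gives $\sum a_k=0$, since $\sum c_kz^k\to\infty$ as $z\uparrow1$.

By a standard inequality for characteristic functions,

$$|\Phi(t)-\Phi(t')|^2\le2|1-\Phi(t-t')|\le C\|t-t'\|_1, \tag{10}$$

and the same holds for $N$. Thus (2) extends to $t\in\ell^1$. For finitely supported $u$ put $(\mathsf Au)_j=\sum_ka_{k-j}u_k$. Then $\mathsf C\mathsf Au=u$, and so

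$$\Phi(\mathsf Au)=N(\mathsf Au)\,\Pi(u). \tag{11}$$

**Lemma 3.3.** *For $T\ge3$ there are an integer $L\le CT^{1/d}$ and sequences $v,w$ with values in $[0,1]$, supported in $[-L,L]$ and not depending on the model, with the following properties. For $|x|\le T$,*

$$\Pi(xw)=\phi(x)\,\Pi(xv), \tag{12}$$

*and for $u\in\{xv,xw\}$,*

$$|\Pi(u)|\ge e^{-C\Omega(T)},\qquad |N(\mathsf Au)|\ge e^{-C\Omega(T)}.$$

*If $\beta=\infty$, then also $\|\mathsf Au\|_\infty\le s_0$. The same holds in the setting of Theorem 2.9, with $s_0=1/(2M)$.*

*Proof.* Given $v$ with $v_0=1$, define $w$ by repeating the central value: $w_k=v_k$ for $k\le0$ and $w_k=v_{k-1}$ for $k\ge1$. This gives (12). By (B), $|\Pi(u)|\ge\exp(-CL\ln T)$.

Let $v^L_k=(1-|k|/L)_+$, and let $w^L$ be obtained from it in this way. We claim that

$$|(\mathsf Av^L)_j|+|(\mathsf Aw^L)_j|\le CL^{-d}(1+|j|/L)^{-1-d}. \tag{13}$$

For $d<1$, the relation $\sum a_i=0$ gives

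$$|(\mathsf Av^L)_j|=\Big|\sum_ia_i(v^L_{j+i}-v^L_j)\Big|\le\sum_i|a_i|\min(1,i/L)\le CL^{-d}.$$

For $|j|>2L$, the sum defining $(\mathsf Av^L)_j$ has at most $2L$ nonzero terms, each $O(|j|^{-1-d})$. The same bounds hold for $w^L$. For $d=1$ we have $(\mathsf Au)_j=u_j-u_{j+1}$, and (13) is immediate.

Write $t=\mathsf Au$. For finite $\beta$ we have $-\ln|N(t)|\le C\sum_j(|t_j|+|t_j|^\beta)$. Under (C) alone, $-\ln|N(t)|\le2M\|t\|_1$ provided that $\|t\|_\infty\le s_0$.

If $\beta d<1$, take $L=1$ and $v=v^1$. Then $-\ln|N(t)|\le CT^\beta$.

If $\beta d>1$, take $v=v^L$ with $L=\lceil(C_1T(\ln T)^{-1/\beta})^{1/d}\rceil$. Then

$$|t_j|\le CC_1^{-1}(\ln T)^{1/\beta}(1+|j|/L)^{-1-d}.$$

When $\beta=\infty$, this is at most $s_0$ for a large constant $C_1$. In all cases $-\ln|N(t)|\le CL\ln T\le C\Omega(T)$.

If $\beta d=1$, then $d<1$. Take $J=\lceil\log_2T\rceil$, $L=2^J$ and $v=J^{-1}\sum_{i=1}^Jv^{2^i}$. Summing (13) over the dyadic scales gives

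$$|t_j|\le C\frac TJ(1+|j|)^{-d}(1+|j|/L)^{-1}.$$

Hence $\sum|t_j|^\beta\le CT^\beta J^{1-\beta}$ and $\sum|t_j|\le CT^{2-d}$. Since $2-d<1/d=\beta$, both sums are $O(\Omega(T))$. So is $L\ln T$. □

Put $m=\lfloor n^{(2\gamma-1)/16}\rfloor$. Let $\mathcal T$ be the set of sequences supported in $\{1,\ldots,m\}$ with $\|t\|_\infty\le m$.

**Lemma 3.4.** *Let $\Theta$ be as in Theorem 2.5 or 2.7. There is $\lambda>0$ such that, uniformly over $\theta,\tilde\theta\in\Theta$ with $\sup_{\mathcal T}|\Phi-\tilde\Phi|\le1/m$,*

$$\|a-\tilde a\|_1=O(n^{-\kappa}),\qquad \sup_{|x|\le\lambda T_n}|\phi(x)-\tilde\phi(x)|=O(n^{-\kappa}).$$

*Proof.* *Step 1.* We check the assumption of Lemma 3.2 with $\delta=C(m^{-1/3}+m^{1-2\gamma})$.

Let $|i|,|j|\le m/3$. By (6), stationarity and continuity, $|Q(t)|\le C/m$ when $t$ is supported in $\{0,i,j\}$ and $\|t\|_1\le2s_0$. The third derivatives of $Q$ are bounded, by (B). A second difference with step $m^{-1/3}$ gives $|Q_{ij}(s)|\le Cm^{-1/3}$.

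Now let, say, $|i|>m/3$. Since $|p(x)|+|\tilde p(x)|\le C|x|$, formula (7) gives

$$|Q_{ij}(s)-Q_{ij}(0)|\le C\sum_k\big(|c_{i-k}c_{-k}|+|\tilde c_{i-k}\tilde c_{-k}|\big)\le Cm^{1-2\gamma}.$$

Moreover $Q_{ij}(0)=Q_{i-j,0}(0)$. This has already been bounded if $|i-j|\le m/3$. Otherwise it is $O(m^{1-2\gamma})$, by (7).

*Step 2.* We need three uniform lower bounds:

$$\max_{l\ge1}|a_l|\ge1/C,\qquad \max_{h\ge1}\Big|\sum_ia_ia_{i+h}\Big|\ge1/C,\qquad \max_{|s|\le s_0}|p(s)|\ge1/C.$$

For the first two, note that $\sum_{l\ge1}a_l=-1$ and $\sum_{h\ge1}\sum_ia_ia_{i+h}=-\frac12\sum a_i^2\le-\frac12$. The terms of these series are $O(l^{-1-d})$ and $O(h^{-1-d})$, so they cannot all be small.

If the third bound failed, some weak limit of laws satisfying (B) would have the characteristic function $\exp(-\sigma^2s^2/2)$ near zero, and hence everywhere. This contradicts the lower bound in (B) if $\sigma>0$, and the upper bound if $\sigma=0$.

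The first expression in (8) now gives $|q(s)|\le C\delta$, and the second gives $|g_h|\le C\delta$ for $h\ge1$. As $\tilde a=a*g$, we obtain $\|a-\tilde a\|_\infty\le C\delta$. By (A), $\|a-\tilde a\|_1\le C\delta^{d/(1+d)}$.

The third expression gives $|\eta''(0)|\le C\delta$. Since $\eta(0)=\eta'(0)=0$, it follows that $|\eta|\le C\delta$ on $[-s_0,s_0]$. The identity $\tilde\phi_\epsilon(s)=\phi_\epsilon(s)e^{\eta(s)}\tilde\Phi(se_0)/\Phi(se_0)$ then yields

$$\sup_{|s|\le s_0}|\phi_\epsilon(s)-\tilde\phi_\epsilon(s)|\le C\delta. \tag{14}$$

*Step 3.* Let $3\le T\le T_n$, and let $u$ be as in Lemma 3.3. Both $L$ and $\|u\|_1$ are bounded by a power of $\ln n$. Let $t^\circ$ be the restriction of $\mathsf Au$ to $|j|\le\delta^{-1/2}$. For large $n$ a shift of $t^\circ$ belongs to $\mathcal T$. By (A) and Step 2,

$$\|\mathsf Au-t^\circ\|_1+\|\tilde{\mathsf A}u-t^\circ\|_1=O(n^{-\kappa}).$$

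If the error law is known, then $N=\tilde N$. If it is unknown, then $\|t^\circ\|_\infty\le s_0$, and (14) gives $|N(t^\circ)-\tilde N(t^\circ)|\le C\delta^{1/2}$. In both cases (10) yields

$$|\Phi(\mathsf Au)-\tilde\Phi(\tilde{\mathsf A}u)|+|N(\mathsf Au)-\tilde N(\tilde{\mathsf A}u)|=O(n^{-\kappa}).$$

By (11) and Lemma 3.3, $|\Pi(u)-\tilde\Pi(u)|\le Cn^{-\kappa}e^{C\Omega(T)}$. By (12),

$$|\phi(x)-\tilde\phi(x)|\le\frac{|\Pi(xw)-\tilde\Pi(xw)|+|\Pi(xv)-\tilde\Pi(xv)|}{|\Pi(xv)|}\le Cn^{-\kappa}e^{C\Omega(T)}$$

for $|x|\le T$. The constants do not depend on $T$. It remains to take $T=\lambda T_n$ with $\lambda$ small. □

*Proof of the upper bounds in Theorems 2.5 and 2.7.* For $t\in\mathcal T$ let

$$\hat\Phi(t)=\frac1{n-m}\sum_{l=1}^{n-m}\exp\Big(i\sum_{j=1}^mt_jY_{l+j}\Big).$$

Fix a sequence of models whose functions $\Phi$ are dense in $\{\Phi_\theta:\theta\in\Theta\}\subset C(\mathcal T)$. Let $\hat\theta$ be its first member with $\sup_{\mathcal T}|\hat\Phi-\Phi_{\hat\theta}|<1/(2m)$, or its first member if there is none. We estimate $f$ and $f_Z$ by the corresponding densities of $\hat\theta$.

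By Lemma A and Markov's inequality, Lemma 3.4 applies to $\theta$ and $\tilde\theta=\hat\theta$ with probability $1-O(1/m)$. All the densities are uniformly bounded, so the exceptional event contributes $O(n^{-\kappa})$ to the risk. Outside it, Fourier inversion and (B) give

$$\|f_Z-\tilde f_Z\|_\infty\le Cn^{-\kappa}+CT_n^{-\alpha}.$$

This is the upper bound in (3).

For the marginal density, the identity $c-\tilde c=c*\tilde c*(\tilde a-a)$ gives $\|c-\tilde c\|_\infty\le C\|a-\tilde a\|_1$. For $|t|\le\lambda T_n/C$ and any $k_0\ge1$,

$$|\phi_X(t)-\tilde\phi_X(t)|\le\sum_k|\phi(c_kt)-\tilde\phi(\tilde c_kt)|\le Ck_0T_nn^{-\kappa}+CT_n^2k_0^{1-2\gamma}.$$

Taking for $k_0$ a small power of $n$ makes this $O(n^{-\kappa})$.

By (A) and (B), at least $|t|^{1/\gamma}/C-C$ of the factors $\phi(c_kt)$ have modulus at most $1/2$. Thus $|\phi_X(t)|\le C\exp(-|t|^{1/\gamma}/C)$ throughout $\Theta$, and

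$$\|f-\tilde f\|_\infty\le Cn^{-\kappa}+C\exp(-T_n^{1/\gamma}/C).$$

If $\beta>1/\gamma$, then $T_n^{1/\gamma}=o(\ln n)$, because also $d<\gamma$. Hence the second term dominates. □

*Proof of the upper bound in Theorem 2.9.* Let $T=\lambda T_n$, let $u$ be as in Lemma 3.3, and put $t=\mathsf Au$. For $n/4<l\le n/2$ and large $n$,

$$W_l:=\sum_{j>-l}t_jY_{l+j}=\sum_ku_kZ_{l+k}+\sum_{j>-l}t_j\epsilon_{l+j}$$

is a function of the data. By (C), deleting the errors with $j<-\sqrt n$ changes $e^{iW_l}$ by $O(n^{-\kappa})$ in $L^2$. The modified variables are $2\sqrt n$-dependent, with mean $N(t)\Pi(u)+O(n^{-\kappa})$. The average of the $e^{iW_l}$, divided by $N(t)$, is therefore an estimator $\hat\Pi(u)$ with $L^2$ error at most $Cn^{-\kappa}e^{C\Omega(T)}$.

Let $\hat\phi(x)$ minimize $|\hat\Pi(xw)-z\hat\Pi(xv)|$ over complex $|z|\le1$, with $\hat\phi(x)=0$ if $\hat\Pi(xv)=0$. By (12),

$$|\hat\phi(x)-\phi(x)|\,|\Pi(xv)|\le2|\hat\Pi(xw)-\Pi(xw)|+2|\hat\Pi(xv)-\Pi(xv)|.$$

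For small $\lambda$, the $L^2$ error of $\hat\phi(x)$ is thus $O(n^{-\kappa})$, uniformly in $|x|\le T$. Fourier inversion over $[-T,T]$ and Minkowski's inequality give the risk bound $CT_n^{-2\alpha}$. □

### *3.3. Lower bounds*

Fix the coefficients and an error law of order $\beta$. In the setting of Theorem 2.9 put $\gamma=1-d$. The class of Theorem 2.5 allows the band-limited error density $K$, so its lower bounds follow from the case $\beta=\infty$ of Theorem 2.7.

*The two hypotheses.* Let $\pi_i=(1-2^{-1-\alpha})2^{-i(1+\alpha)}$, $i\ge0$. For a large $T=2^l$ put

$$f_Z=\sum_{i\ge0}\pi_iK_{2^i},\qquad \tilde f_Z=f_Z+\pi_l\Delta_T.$$

Both are even probability densities, and $\tilde f_Z\le2f_Z$. We have $\phi(t)=\sum\pi_i\phi_K(t/2^i)\asymp(1+|t|)^{-1-\alpha}$, and $\phi\le\tilde\phi\le C\phi$. So both laws satisfy (B) if $M$ is large, uniformly in $T$. Moreover

$$\tilde f_Z(0)-f_Z(0)=\pi_0K(0)T^{-\alpha}. \tag{15}$$

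In the stationary case,

$$\tilde\phi_X(t)-\phi_X(t)\ge(\tilde\phi(t)-\phi(t))\prod_{k\ge1}\phi(c_kt).$$

Since $-\ln\phi(x)\le C\ln(1+x^2)$, for $|t|\le4T$ the last product is at least

$$\exp\Big(-C\int_0^\infty\ln(1+CT^2y^{-2\gamma})\,dy\Big)\ge\exp(-CT^{1/\gamma}).$$

Integration over $t$ gives

$$\tilde f(0)-f(0)\ge\exp(-CT^{1/\gamma}). \tag{16}$$

The next lemma shows that a change at frequency $T$ is almost invisible unless a long run of consecutive innovations all come from the narrow components of the mixture.

**Lemma 3.5.** *Let the innovations be independent, and let each $Z_k$, $k>i$, have density $f_Z$ or $\tilde f_Z$. For large $T$, changing the density of $Z_i$ from $f_Z$ to $\tilde f_Z$ changes the law of $(Y_1,\ldots,Y_n)$ by at most $C\exp(-\Omega(T)/C)$ in total variation, uniformly in $i$ and $n$.*

*Proof.* Both densities dominate $\sum_{j<l}\pi_jK_{2^j}$. This function equals $(1-T^{-1-\alpha})h$, where $h$ is a probability density whose Fourier transform is supported in $[-T/2,T/2]$. So each of $Z_{i+1},\ldots,Z_{i+L}$ can be generated by first tossing a coin, which selects the density $h$ with probability $1-T^{-1-\alpha}$.

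Except on an event of probability $T^{-(1+\alpha)L}$, some $Z_{i+k}$ with $1\le k\le L$ is drawn from $h$. Condition on the coins, take the first such $k$, and condition also on all innovations other than $Z_i$ and $Z_{i+k}$. Put $b_j=c_{j-i}-c_{j-i-k}$. The data are now a function of

$$Z_i+Z_{i+k}\qquad\text{and}\qquad(b_jZ_i+\epsilon_j)_{1\le j\le n}.$$

The two joint densities of these variables differ at the point $(s,y)$ by

$$\int g_s(x)\prod_{j=1}^nf_\epsilon(y_j-b_jx)\,dx,\qquad g_s(x)=\pi_l\Delta_T(x)h(s-x).$$

The Fourier transform of $g_s$ vanishes on $[-T,T]$, and $\int\|g_s\|_1ds\le1$.

For $j>2L$ we have $|c_j-c_{j-k}|\le CLj^{-1-\gamma}$, and this difference is zero if $d=1$. Therefore, with $\beta'=\beta/(\beta-1)$, or $\beta'=1$ if $\beta=\infty$,

$$\sum_j|b_j|\le CL^d,\qquad \sum_j|b_j|^{\beta'}\le CS_L,\qquad S_L=\sum_{j=1}^Lj^{-\gamma\beta'}.$$

By Lemma B, for every integer $r\ge1$ the total variation distance is at most

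$$T^{-(1+\alpha)L}+\exp\Big(-r+\frac{CrL^d}T+C\Big(\frac rT\Big)^{\beta'}S_L\Big). \tag{17}$$

Take $L=\lfloor\lambda T^{1/d}\rfloor$ if $\beta d\le1$, and $L=\lfloor\lambda T^{1/d}(\ln T)^{-1/(\beta d)}\rfloor$ otherwise. Here $\lambda>0$ is so small that $CL^d/T\le1/4$. Then $L\ln T\ge\Omega(T)/C$, which takes care of the first term in (17).

If $\beta=\infty$, then $S_L\le CL^d$. The exponent in (17) is at most $-r/2$ for small $\lambda$, and we let $r\to\infty$.

If $\beta<\infty$, the exponent is at most $-r/2$ as long as $r\le T^\beta S_L^{1-\beta}/C$. In the three cases of (9), $S_L$ has order $1$, $\ln T$ and $L^{1-\gamma\beta'}$, respectively. Since $(1-\gamma\beta')(\beta-1)=\beta d-1$, in each case $T^\beta S_L^{1-\beta}\asymp\Omega(T)$. The largest admissible $r$ gives the result. □

*Proof of the lower bounds in Theorems 2.5, 2.7 and 2.9.* In the stationary case, first set the innovations $Z_i$, $i\le-n_1$, equal to zero. A shift of the error vector by $y\in\mathbb R^n$ changes its law by at most $\|f_\epsilon'\|_1\sum|y_j|$ in total variation, and $\|f_\epsilon'\|_1<\infty$ by Lemma B. Under either hypothesis this step costs at most $Cn\,n_1^{1/2-\gamma}$. This tends to zero if $n_1$ is a large fixed power of $n$. For Theorem 2.9 take $n_1=0$.

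Now change the remaining $n+n_1$ innovations one at a time. Take a dyadic $T\in[C_2T_n,2C_2T_n]$ with $C_2$ large. By Lemma 3.5, the distance between the two laws of the data is at most

$$o(1)+C(n+n_1)e^{-\Omega(T)/C}=o(1).$$

By Le Cam's two-point bound [16, Chapter 2], the maximal mean square error of any estimator is then at least a constant times the squared difference of the two target values. The claims follow from (15) and (16). □

*Proof of Proposition 2.8.* Use the same two hypotheses. The Fourier transform of $\tilde f-f$ vanishes for $|t|\le2T/\|c\|_\infty$. If $\beta=\infty$, the two laws of $Y_0$ therefore coincide for a fixed large $T$.

If $\beta<\infty$, apply Lemma B in dimension one, with $b_1=1$, $g=\tilde f-f$ and $r=\lfloor T^\beta/C\rfloor$. The two laws of $Y_0$ are at distance at most $C\exp(-T^\beta/C)$. Take $T$ of the order of a large multiple of $(\ln n)^{1/\beta}$, and use (15) and (16). □

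## Appendix A

**Lemma A.** *Uniformly over the models satisfying* (A), (B), (C),

$$\mathrm E\sup_{t\in\mathcal T}|\hat\Phi(t)-\Phi(t)|\le Cm^{-2}.$$

*Proof.* Condition (C) and the truncation inequality for characteristic functions give

$$\mathrm P(|\epsilon_0|>y)\le C/y,\qquad y>0. \tag{18}$$

Let $r=\lfloor\sqrt n\rfloor$, and let $Y_j'$ be the point of $[-r,r]$ nearest to $\sum_{k<r}c_kZ_{j-k}+\epsilon_j$. Then $\mathrm E\min(1,|Y_j-Y_j'|)\le Cr^{1/2-\gamma}$. Uniformly in $t\in\mathcal T$,

$$\Big|e^{i\sum t_jY_{l+j}}-e^{i\sum t_jY'_{l+j}}\Big|\le2m\sum_{j=1}^m\min(1,|Y_{l+j}-Y'_{l+j}|).$$

Replacing $Y$ by $Y'$ in $\hat\Phi$ and $\Phi$ therefore changes the expectation by at most $Cm^2r^{1/2-\gamma}\le Cm^{-2}$.

After this replacement each summand is $mr$-Lipschitz in $t$ for the supremum norm. At a cost $O(1/n)$ we may restrict $t$ to a grid of at most $n^{3m}$ points. The summands split into $m+r$ groups, each consisting of at least $\sqrt n/C$ independent variables bounded by one. By Hoeffding's inequality and the union bound, the expected maximal deviation of each group average is at most $C(m\ln n)^{1/2}n^{-1/4}$. This is $O(m^{-2})$, because $m\le n^{1/16}$. □

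## Appendix B

**Lemma B.** *Let the error law have order $\beta\in(1,\infty]$. Then it has a smooth density $f_\epsilon$ with integrable derivatives. If the Fourier transform of $g\in L^1(\mathbb R)$ vanishes on $[-T,T]$, then for all $b\in\mathbb R^n$ and all integers $r\ge1$,*

$$\int_{\mathbb R^n}\Big|\int g(x)\prod_{j=1}^nf_\epsilon(y_j-b_jx)\,dx\Big|\,dy\le\|g\|_1\exp\Big(-r+\frac{Cr}T\sum_j|b_j|+C\Big(\frac rT\Big)^{\beta'}\sum_j|b_j|^{\beta'}\Big),$$

*where $C$ depends only on the error law.*

*Proof.* We first show that

$$B(s):=\sum_{k\ge0}\|f_\epsilon^{(k)}\|_1\frac{s^k}{k!}\le\exp\big(C(s+s^{\beta'})\big),\qquad s\ge0. \tag{19}$$

Bernstein's inequality states that $\|h'\|_1\le\sigma\|h\|_1$ when the Fourier transform of $h\in L^1$ is supported in $[-\sigma,\sigma]$. This proves (19) for $\beta=\infty$.

For finite $\beta$, take a Schwartz function $V$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $V_l(x)=2^lV(2^lx)$. Write $f_\epsilon=\sum_{l\ge0}h_l$, where $h_0=f_\epsilon*V_0$ and $h_l=f_\epsilon*(V_l-V_{l-1})$.

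Fourier inversion gives $\|h_l\|_\infty\le C\exp(-2^{l\beta}/C)$, and (18) gives $\int_{|x|>y}|h_l|\le C/y$. Optimizing over $y$, we obtain $\|h_l\|_1\le C\exp(-2^{l\beta}/C)$. By Bernstein's and Young's inequalities,

$$B(s)\le1+\sum_l\|h_l\|_1\big(e^{2^{l+1}s}-1\big)\le1+Cs\exp(Cs^{\beta'}),$$

which implies (19).

Now let $P(x)\in L^1(\mathbb R^n)$ be the function $y\mapsto\prod_jf_\epsilon(y_j-b_jx)$. By the Leibniz rule, for every $\nu>0$,

$$\sup_x\|P^{(r)}(x)\|_1\le r!\,\nu^{-r}\prod_jB(\nu|b_j|).$$

Define $\mathsf DP=P-K_T*P$, with convolution in $x$, and put $\mu=\int|x|K(x)dx$. The operator $\mathsf D$ commutes with differentiation, and

$$\sup_x\|\mathsf DP(x)\|_1\le(\mu/T)\sup_x\|P'(x)\|_1.$$

Since $g*K_T=0$ and $K_T$ is even, $\int gP\,dx=\int g\,\mathsf D^rP\,dx$. The left-hand side in the lemma is therefore at most

$$\|g\|_1\Big(\frac{\mu r}{\nu T}\Big)^r\prod_jB(\nu|b_j|).$$

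Take $\nu=e\mu r/T$ and use (19). □
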